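# Optimal Recourse for Submodular Maximization with Multiple Knapsacks in Dynamic Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider submodular maximization over $n$ items under $k$ knapsack constraints with bounded integer costs, when each capacity moves by at most one unit per step. We ask how many items must change per step to maintain a given approximation ratio.

For monotone functions we determine the trade-off. An explicit recursion defines thresholds $1=\gamma_1>\gamma_2>\cdots\to 1/2$. Every ratio strictly between $\gamma_{p+1}$ and $\gamma_p$ costs $\Theta(n^{1/p})$ changes, once $k$ and the cost bound are large enough constants. We show that $\gamma_2=(1+1/e)/2$, and that the static ratio $1-1/e$ costs $\Theta(\sqrt n)$ changes when computation is unlimited.

With polynomial preprocessing, constantly many changes per step and no further oracle calls, we obtain a ratio above $1/2$ for monotone functions and $1/4-\varepsilon$ for non-monotone functions. Both constants are optimal as $k$ grows. No curvature assumption is used.

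## 1 INTRODUCTION

Summarization and sensor placement ask for a set of high submodular value within several budgets. These budgets often drift after a solution has been deployed. Recomputing is then costly in two ways: it spends oracle calls, and it may replace most of the chosen items.

Doskoč et al. [1] study this situation for $k$ knapsacks whose capacities, called *weights*, change online. Their aim is to keep a static guarantee without restarting. In this paper, we ask which guarantees can be kept, and at what price. We measure the price by the *recourse*, the number of items inserted or removed per unit change of the weights. It also bounds from below the update time of any algorithm that stores its solution explicitly.

**Literature Overview.** For fixed weights and constant $k$, Kulik, Shachnai and Tamir [2] obtain the ratio $1-1/e-\varepsilon$ for monotone functions, which is optimal in polynomial time [3]. Roostapour et al. [4] and Wigney and Neumann [5] treat changing weights by Pareto optimization. Doskoč et al. [1] state a ratio of $(1-e^{-1/\lambda})/(3\max(1,\alpha))$ for curvature $\alpha$ and a parameter $\lambda\in[1,k]$. Their update can take $\Theta(n^2)$ oracle calls and replace the entire solution.

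Recourse is better understood when the constraint is fixed and items arrive online. Under a cardinality constraint, Dütting et al. [6] show that $2/3$ is the optimal monotone ratio with constant recourse. Fu, Zhang and Tao [7] show that it is $2-\sqrt2$ with polynomially many queries. Balkanski et al. [8] settle the case where the whole future is known. Aggarwal [9] shows that the non-monotone threshold is $1/4$, and that exceeding it takes polynomial recourse. Deletions and matroids are treated in [10]. We know of no earlier tight recourse bounds for changing weights.

**Our Contribution.** For monotone functions we prove the following bounds, for large enough constants $k$ and $\Delta$, where $\Delta$ bounds the costs.

| Ratio $\rho$ | Optimal recourse |
|---|---|
| $\gamma_2=0.6839\ldots<\rho<1$ | $\Theta(n)$ |
| $\gamma_3<\rho<\gamma_2$, which includes $1-1/e$ | $\Theta(\sqrt n)$ |
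| $\gamma_{p+1}<\rho<\gamma_p$ | $\Theta(n^{1/p})$ |
| $\rho\le1/2$ | $O(1)$ |

The upper bounds are worst-case. The lower bounds are unconditional, and hold for amortized recourse even if the algorithm knows the function completely. We also give polynomial-time algorithms, including an asymptotically optimal one for the non-monotone setting of [1].

A known function changes the answer. With arriving items, different futures may extend the function in incompatible ways. With changing weights, all futures are restrictions of one submodular function. We identify exactly what this implies, through a sharp decoupling inequality. In particular, the constant $2/3$ of [6] becomes $(1+1/e)/2$.

Section 2 defines the problem and the thresholds, and Section 3 gives the algorithm. Section 4 states the guarantees, Section 5 gives applications, and Section 6 concludes. All proofs are in the Appendix.

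## 2 PRELIMINARIES

**Submodularity.** We access the objective through a value oracle, and count arithmetic at unit cost.

**Definition 1 (Submodularity).** A function $f\colon2^V\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$.

We write $f(Y\mid S)=f(S\cup Y)-f(S)$. The *multilinear extension* $\hat f(x)$ is the expected value of a set containing each $e$ independently with probability $x_e$. For submodular $f$, its second partial derivatives are non-positive. We use the following sampling lemma.

**Lemma 2 ([11, Lemma 2.2]).** Let $\phi$ be non-negative and submodular. If a random set $Z$ contains each item with probability at most $\pi$, then $\mathbb E\phi(Z)\ge(1-\pi)\phi(\emptyset)$.

It applies in particular to $Z\mapsto f(Y\cup Z)$ and $Z\mapsto f(Y\setminus Z)$.

**Problem Description.**

**Problem 3.** We are given a submodular $f\colon2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ and $|V|=n$, and costs $c_i(e)\in\{0,\dots,\Delta\}$ for $i\in[k]$. Every item has some positive cost. Weights $W^t\in\mathbb Z_{\ge0}^k$ are revealed online, with $W^0=0$ and $\|W^t-W^{t-1}\|_\infty\le1$. At time $t$ we must output a set $S_t$ with $c_i(S_t)\le W_i^t$ for all $i$.

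As in [1], the weights do not depend on the algorithm's choices. Let $\mathrm{opt}(W)$ be the largest value of a set feasible for $W$. An algorithm has

- *ratio* $\rho$ if $\mathbb Ef(S_t)\ge\rho\,\mathrm{opt}(W^t)$ for all $t$;
- *recourse* $L$ if $|S_t\triangle S_{t-1}|\le L$ always;
- *amortized recourse* $L$ if $\mathbb E\sum_{t\le T}|S_t\triangle S_{t-1}|\le LT$ for all $T$.

A jump of size $d$ is handled as $d$ unit steps. We cap all weights at $\Delta n$, which does not affect feasibility. Hidden constants, and the degrees of polynomial run times, may depend on $k$, $\Delta$, $p$ and $\varepsilon$.

Some bound on the costs is needed. Take $n-1$ items of cost $(1,0)$ and value $1$, and one very valuable item of cost $(n-1,1)$. If $W$ alternates between $(n-1,0)$ and $(n-1,1)$, every ratio above $1/2$ requires recourse $\Omega(n)$, although $f$ is modular.

**Definition 4 (Thresholds).** A *profile* is a function $w\colon\mathbb Z_{\ge0}^2\to[0,1]$ with $w(0,0)=1$ and two further properties. First, the drops $w(a,b)-w(a+1,b)$ and $w(a,b)-w(a,b+1)$ are non-increasing in both $a$ and $b$. Second,
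$$w(a+1,b)+w(a,b+1)\le w(a,b).\tag{1}$$
For $\gamma\in[0,1]$ let
$$\Phi(\gamma)=1-\max_w\big[(1-\gamma)w(1,0)+\gamma w(1,1)\big].$$
The thresholds are $\gamma_1=1$ and $\gamma_{p+1}=\Phi(\gamma_p)$.

The maximum exists because profiles form a compact set in the product topology. Since $w(1,1)\le w(1,0)$, the map $\Phi$ is non-decreasing.

## 3 ALGORITHMS

Items that use only knapsacks of large weight can be numerous, so they must be replaced slowly. Items that use a knapsack of small weight are few, and can be replaced quickly. We therefore choose the solution in stages, from large weights to small ones, and precompute these choices.

Fix $\varepsilon\in(0,1)$, and put $K=4k\Delta(\Delta+1)^k$ and $G=\lceil2k\Delta K/\varepsilon\rceil$. An item *uses* knapsack $i$ if $c_i(e)>0$.

A *stage* is a pair $(D,\beta)$, with a block $\emptyset\ne D\subseteq[k]$ and capacities $\beta\in\{0,\dots,\Delta n\}^D$. It is *wide* if all $\beta_i\ge G/2$. A *scenario* is a non-empty sequence of stages with disjoint blocks, all wide except possibly the last. There are $O(n^k)$ scenarios. We write $u\preceq v$ if scenario $u$ is a prefix of $v$.

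Let $v$ end with $(D,\beta)$. Let $V_v$ contain the items that use some knapsack of $D$ and none outside the blocks of $v$. Define
$$\mathcal F_v=\{Y\subseteq V_v: c_i(Y)\le\beta_i\ \ \forall i\in D\},\qquad \mathrm{opt}(v)=\max_{O_u\in\mathcal F_u}f\Big(\bigcup_{u\preceq v}O_u\Big).$$

**Definition 5 (Table).** A *table* of depth $q$ is a joint random choice of sets $A_v\in\mathcal F_v$, one for each scenario of length at most $q$. It has ratio $\rho$ if $\mathbb Ef(\bigcup_{u\preceq v}A_u)\ge\rho\,\mathrm{opt}(v)$ for all such $v$.

Algorithm 1 reads a table along nested, randomly shifted epochs. Schedules of this kind are due to Dütting et al. [6, 10].

> **Algorithm 1.**
>
> **Input:** integers $B\ge2G^k$ and $\ell\ge1$ with $B^\ell\ge n$, and a table of depth $\min(\ell,k)$.
>
> Set $T_j=B^{\ell-j}$ and $\mu=\lceil16k^2G^kB/\varepsilon\rceil$. Draw $U$ uniformly from $\{0,\dots,T_1-1\}$, independently of the table. Start at time $-U$, with zero weights until time $0$.
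>
> At time $t$, process the levels $j=1,\dots,\ell$ in order. Let $s_j\in[T_j]$ satisfy $s_j\equiv t+U+1\pmod{T_j}$.
>
> **Update rule.** If $s_j=1$, a new epoch of level $j$ begins. Let $E=[k]\setminus(D_1\cup\dots\cup D_{j-1})$.
> 1. If $j<\ell$, take the least $\tau_j\in\{T_j,GT_j,\dots,G^kT_j\}$ such that no weight lies in $[\tau_j,G\tau_j)$. Set $D_j=\{i\in E:W_i^t\ge G\tau_j\}$, and $\beta_i=W_i^t-3k\Delta\tau_j$ for $i\in D_j$.
> 2. If $j=\ell$, set $D_j=E$, and $\beta_i=W_i^t$ for $i\in E$.
> 3. If $D_j=\emptyset$, set $A_j=\emptyset$. Otherwise, let $A_j$ be the table entry of the scenario formed by the non-empty blocks among $D_1,\dots,D_j$. Fix an order on $A_j$.
>
> **Output rule.** $S_t$ consists of the first $\mu\min(s_j,T_j+1-s_j)$ items of each $A_j$, or all of $A_j$ if it has fewer.

The value $\tau_j$ exists because $k$ weights cannot meet $k+1$ disjoint intervals.

**Lemma 6.** Given a table of ratio $\rho$, Algorithm 1 is always feasible, has ratio $(1-\varepsilon)^2\rho$, and has recourse $O(B)$. An update takes time $O(B+\ell)$ and makes no oracle call.

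We use two settings. Taking $\ell=p$ and $B=\max(2G^k,\lceil n^{1/p}\rceil)$ gives recourse $O(n^{1/p})$ with depth at most $p$. Taking $B=2G^k$ and $\ell=\max(2,\lceil\log_Bn\rceil)$ gives recourse $O(1)$ with depth at most $k$.

## 4 APPROXIMATION GUARANTEES

Our main result is that Algorithm 1, with the best table, has optimal recourse.

**Theorem 7.** Consider Problem 3 with monotone $f$. Let $p\ge1$ be an integer and $\varepsilon>0$.

(a) For all $k$ and $\Delta$, ratio $\gamma_p-\varepsilon$ is achievable with recourse $O(n^{1/p})$. Ratio $\gamma_k-\varepsilon$ is achievable with recourse $O(1)$.

(b) There is $\Delta=\Delta(p,\varepsilon)$ such that, for $k\ge2p+1$, every algorithm with ratio $\gamma_{p+1}+\varepsilon$ has amortized recourse $\Omega(n^{1/p})$. The same holds for partition matroids with a number of parts depending only on $p$ and $\varepsilon$.

Part (a) extends the minimax argument of [6] to many stages. Part (b) hides one correct choice per stage, as do the streaming bounds of [12, 13]. The new difficulty is to realize all hidden choices in a single known function.

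**Theorem 8.** The thresholds are strictly decreasing, and
$$\frac p{2p-1}\le\gamma_p\le\frac{p+1}{2p},\qquad \gamma_p=\frac12+\frac1{4p}+O(p^{-2}),\qquad \gamma_2=\frac{1+1/e}2,\qquad\gamma_3<0.612.$$

Thus ratio $1/2+\delta$ costs recourse $n^{4\delta+O(\delta^2)}$. For a given $k$, the best ratio achievable with constant recourse for every $\Delta$ lies between $\gamma_k$ and $\gamma_{\lceil k/2\rceil}$.

The table behind Theorem 7(a) is not efficiently computable in general. An exponent linear in $\delta$ is nevertheless possible in polynomial time.

**Theorem 9.** For all $k,\Delta,p$ and $\varepsilon>0$, Algorithm 1 achieves the following after polynomial-time preprocessing.

(a) For monotone $f$: ratio $\frac12+\frac1{10p}-\varepsilon$ with recourse $O(n^{1/p})$, and ratio $\frac12+\frac1{10k}-\varepsilon$ with recourse $O(1)$.

(b) For arbitrary $f$: ratio $\frac14-\varepsilon$ with recourse $O(1)$.

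Part (a) uses non-oblivious local search in the style of Filmus and Ward [14]. A special case of its one-stage inequality gives the constant $2-\sqrt2$ of [7]. Part (b) uses the restricted local search of [15], with probabilities capped at $1/2$ as in [9].

**Theorem 10.** The following hold for partition matroids.

(a) With $k\ge2$ parts and non-monotone $f$, ratio $\frac14+k^{-1/2}+\varepsilon$ requires amortized recourse $\Omega(n^{1/(k-1)})$.

(b) There is a constant number of parts for which, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $0.61$ on monotone functions and amortized recourse $O(n^{1-\delta})$, for any $\delta>0$.

Part (a) is the counterpart for changing weights of the $1/4$ barriers in [9, 16]. Part (b) shows that an efficient algorithm with the optimal static ratio cannot change far fewer items than a restart may.

## 5 APPLICATIONS

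**Sensor Placement.** The dynamic experiments of [1] maximize entropy under one changing quota per continent. This is Problem 3 with $k=7$ and $\Delta=1$. Whenever the objective is non-negative, Theorem 9(b) gives ratio $1/4-\varepsilon$ regardless of curvature. The number of sensors moved per unit change does not depend on the number of stations.

**Decoupling.** Let $f$ be non-negative, monotone and submodular. Let $(X,Y)$ be any random pair of subsets, and let $X'$ be an independent copy of $X$. Lemma 12 and Theorem 8 give
$$\mathbb Ef(X'\cup Y)\ \ge\ \frac{1+1/e}{2}\,\mathbb Ef(X\cup Y).$$
The constant is optimal. To see this, use the function of Lemma 13 with an optimal profile, take $(X,Y)=(\{o_i\},\{r_i\})$ for uniform $i\in[m]$, and let $m\to\infty$. This answers the correlation-gap question of [6, Section 3.2] when one submodular function is defined on all scenarios.

## 6 CONCLUSION

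For monotone functions, the recourse needed under changing weights falls from $n$ to $\sqrt n$ to $n^{1/3}$, and so on, at the thresholds $\gamma_p$ (Theorems 7 and 8). With constant recourse, the limiting ratios are $1/2$ for monotone functions and $1/4$ in general (Theorems 7, 9 and 10).

Our guarantees hold in expectation at each time against an oblivious adversary, and the constants grow quickly with $k$. We leave open the recourse exactly at a threshold, the exact thresholds for polynomial time and for non-monotone functions, and the case of adaptive adversaries.

## Appendix: Missing Proofs

### Proof of Lemma 6

We first show that a small violation of large capacities is cheap to repair.

**Lemma 11.** Let $\tau\ge1$ be an integer. Suppose that $\beta_i\ge G\tau/2$ and $c_i(Y)\le\beta_i+K\tau$ for all $i\in D$. Then we can delete a random subset of $Y$, containing each item with probability at most $\varepsilon$, so that all capacities $\beta_i$ are met.

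*Proof.* If knapsack $i$ is violated, more than $G\tau/(2\Delta)\ge K\tau$ items of $Y$ use it. Delete $K\tau$ of them uniformly at random. Over all knapsacks, an item is deleted with probability at most $2k\Delta K/G\le\varepsilon$. ∎

Fix a time $t$. During an epoch of level $j<\ell$, each weight moves by less than $T_j\le\tau_j$. Hence
$$\beta_i\ge G\tau_j/2,\qquad \beta_i+2k\Delta\tau_j\le W_i^t\le\beta_i+4k\Delta\tau_j\qquad(i\in D_j),\tag{2}$$
$$\beta_i\le W_i^t<2\tau_j\qquad(i\in D_{j+1}\cup\dots\cup D_\ell).\tag{3}$$
The epochs are nested, so the blocks partition $[k]$. The non-empty blocks form a scenario $v$ of length at most $\min(\ell,k)$, and $\bigcup_jA_j=\bigcup_{u\preceq v}A_u$. The sets $V_u$ with $u\preceq v$ partition $V$.

*Feasibility.* Each item of a level uses a knapsack of that level's block. By (3), the levels after $j$ therefore hold at most $2k\tau_j$ items. The levels before $j$ use no knapsack of $D_j$. So the load of $i\in D_j$ is at most $\beta_i+2k\Delta\tau_j\le W_i^t$ if $j<\ell$, and at most $\beta_i=W_i^t$ if $j=\ell$.

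*Recourse.* At most $k$ blocks are non-empty at any time. In one step, the part of a set $A_j$ that is output changes by at most $\mu$ items, also when the set is introduced or discarded. The recourse is thus at most $2k\mu=O(B)$. The remaining work is $O(1)$ per level.

*Ratio.* We have $|A_1|\le n\le BT_1$, and $|A_j|\le2k\tau_{j-1}\le2kG^kBT_j$ for $j>1$. So always $|A_j|\le\varepsilon\mu T_j/(8k)$. A part of $A_j$ can be missing from $S_t$ only if
$$\min(s_j,T_j+1-s_j)<\varepsilon T_j/(8k).$$
As $s_j$ is uniform, this event has probability at most $\varepsilon/(4k)$.

If $1<j<\ell$ and $i\in D_j$, then (2) and (3) give $T_j\le W_i^t<B^2T_j$. So $W^t$ determines a set of at most $2k+2\le4k$ levels that can be non-empty. With probability at least $1-\varepsilon$ over $U$ alone, $S_t$ is therefore all of $\bigcup_jA_j$.

Finally, split an optimum for $W^t$ among the sets $V_u$. By (2), Lemma 11 applies to the part at each level $j<\ell$, and the part at level $\ell$ already fits. Lemma 2 gives $\mathrm{opt}(v)\ge(1-\varepsilon)\mathrm{opt}(W^t)$. The scenario $v$ depends only on $U$ and the weights, so it is independent of the table. The claim follows. ∎

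### Proof of Theorem 7(a)

**Lemma 12.** Let $g$ be monotone and submodular with $g(\emptyset)=0$. Let $(X,Y)$ be a random pair of sets, and let $X'$ be a copy of $X$ independent of the pair. For all $\gamma\in[0,1]$,
$$(1-\gamma)\,\mathbb Eg(X')+\gamma\,\mathbb Eg(X'\cup Y)\ge\Phi(\gamma)\,\mathbb Eg(X\cup Y).$$

*Proof.* We may assume $\mathbb Eg(X\cup Y)=1$. Let $Z_{a,b}$ be the union of $a$ copies of $X$ and $b$ copies of $Y$, all independent. Put $\Gamma(a,b)=\mathbb Eg(Z_{a,b})$. The increments of $\Gamma$ are non-negative, and non-increasing in both arguments.

For every set $Z$ we have $g(X\cup Y)\le g(Z)+g(X\mid Z)+g(Y\mid Z)$. Taking $Z=Z_{a,b}$ independent of $(X,Y)$ yields
$$1\le\Gamma(a+1,b)+\Gamma(a,b+1)-\Gamma(a,b).$$

We claim that $w=\max(1-\Gamma,0)$ is a profile. Each drop of $w$ is the minimum of $w$ and the corresponding increment of $\Gamma$, so it is non-increasing. If both terms on the left of (1) are positive, then (1) is the inequality above. Otherwise it follows from monotonicity. Since $\Gamma\ge1-w$, Definition 4 gives the lemma. ∎

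Fix the depth $q$. We prove the following by induction on $r$. Let $v$ have length $q-r+1$, and let $g$ be as in Lemma 12. Then there is a random choice of sets for $v$ and its extensions such that, along every path starting at $v$, the expected $g$-value is at least $\gamma_r$ times the best value on that path.

For $r=1$, maximize $g$ over $\mathcal F_v$. For $r>1$, put $\gamma=\gamma_{r-1}$. For each $u\succeq v$, fix an optimum $O_u\cup R_u$ on the path from $v$ to $u$. Here $O_u\in\mathcal F_v$, and $R_u$ comes from the later stages. If we choose $A\in\mathcal F_v$ and apply the induction hypothesis to $g(\cdot\mid A)$ at each child of $v$, we obtain at least
$$g(A)+\gamma g(R_u\mid A)=(1-\gamma)g(A)+\gamma g(A\cup R_u).$$

Consider the finite zero-sum game in which we choose $A$, the opponent chooses $u$, and the payoff is this quantity minus $\gamma_rg(O_u\cup R_u)$. Against any distribution of $u$, play $A=O_{u'}$ for an independent sample $u'$. By Lemma 12 the expected payoff is non-negative. By the minimax theorem, one distribution of $A$ works for all $u$. This completes the induction.

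Hence a table of depth $q$ and ratio $\gamma_q$ exists. The thresholds decrease by Theorem 8, so Lemma 6 gives both claims after rescaling $\varepsilon$. ∎

### Proof of Theorem 7(b)

We first show that every profile comes from a submodular function.

**Lemma 13.** Let $w$ be a profile. For $S\subseteq\{o_1,\dots,o_m,r_1,\dots,r_m\}$, put $\psi(S)=1$ if $S$ contains a pair $\{o_i,r_i\}$. Otherwise put $\psi(S)=1-w(a,b)$, where $S$ has $a$ elements $o_i$ and $b$ elements $r_i$. Then $\psi$ is monotone and submodular.

*Proof.* The marginal value of $o_i\notin S$ is $0$ if $S$ contains a pair. Otherwise it is $w(a,b)$ if $r_i\in S$, and $w(a,b)-w(a+1,b)$ if $r_i\notin S$. All these values are non-negative.

Now add another element to $S$. If the new set contains a pair, the marginal value is $0$. If not, and the added element is $r_i$, the marginal value changes from $w(a,b)-w(a+1,b)$ to $w(a,b+1)$, which is no larger by (1). In the remaining cases it does not increase, since $w$ and its drops are non-increasing. The argument for the marginal value of $r_i$ is symmetric. ∎

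*The function.* Let $q=p+1$, $m=\lceil6q/\varepsilon\rceil$ and $N_j=B^{q-j}$, for a large integer $B$. Take the complete $m$-ary tree with levels $1,\dots,q$. A node $u$ at level $j<q$ has children $u1,\dots,um$ and owns $m$ *bundles* of $N_j$ items each. A leaf owns one item. Thus $n=\Theta(B^p)$, and worthless items can be added to reach any large $n$.

Let $x_{u,i}(S)$ be the fraction of bundle $i$ of $u$ that lies in $S$. For a leaf $u$, let $h_u(S)$ indicate whether its item is in $S$. For $u$ at level $j<q$, define
$$h_u=\hat\psi_j(x_{u,1},\dots,x_{u,m},h_{u1},\dots,h_{um}).$$
Here $\psi_j$ comes from Lemma 13, with a profile $w_j$ attaining $\Phi(\gamma_{q-j})$. Let $f=h_{\rm root}$.

Each $h_u$ is monotone and submodular, by induction. Indeed, let $z(S)$ be its vector of arguments, let $S\subseteq T$ and $e\notin T$, and put $d=z(T+e)-z(T)$. Then $0\le d\le z(S+e)-z(S)$, so
$$h_u(e\mid T)=\hat\psi_j(z(T)+d)-\hat\psi_j(z(T))\le\hat\psi_j(z(S)+d)-\hat\psi_j(z(S))\le h_u(e\mid S).$$
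All partial derivatives of $\hat\psi_j$ lie in $[0,1]$. So removing an item of level $j$ lowers $f$ by at most $1/N_j$.

*The costs.* The items of the root cost $1$ in the first knapsack. Each level $j\ge2$ has two knapsacks of its own, for a total of $2p+1$. Number its nodes $s=1,\dots,Q$, and give the items of node $s$ the costs $(m^s,m^{Q+1-s})$. So $\Delta=m^{m^p}$ suffices.

To *open* a node of level $j$, raise the weights of that level from zero to $N_j$ times the node's cost vector. A feasible set then has at most $N_j$ items of this node. It has at most $2N_j/m$ items of the other nodes of the level, since each of these costs at least $m$ times as much in one of the two knapsacks.

For partition matroids, give each node its own part instead, and open it by raising its capacity to $N_j$. The rest of the proof is the same.

*The weights.* A *round* for a node $u$ of level $j$ has three phases.

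1. Open $u$, using exactly $\Delta N_j$ steps.
2. If $j<q$, repeat $B$ times: draw a fresh uniform child of $u$, and run a round for it.
3. Lower the weights of level $j$ to zero, using exactly $\Delta N_j$ steps.

Run one round for the root. It contains $B^{j-1}$ rounds of level $j$, and has length $2q\Delta N_1$.

Choose a round of level $q$ uniformly at random, and let $t_q$ be the time at which its opening ends. Let $u_1,\dots,u_q$ be the open nodes, with $u_{j+1}=u_ji_j$. For $j<q$, let $t_j$ be the time just before the enclosing round of level $j+1$ begins. That round is uniform among $B^j$ disjoint intervals. If the amortized recourse is $L$, then
$$\mathbb E|S_{t_j}\triangle S_{t_q}|\le\frac{2q\Delta N_1L}{B^j}=\zeta N_j,\qquad\text{where }\zeta=\frac{2q\Delta L}B.\tag{4}$$

*The value at time $t_q$.* Bundle $i_j$ of each $u_j$, together with the item of $u_q$, is feasible and has value $1$.

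The index $i_j$ is uniform and independent of $u_j$ and $S_{t_j}$. So $S_{t_j}$ holds at most $N_j/m$ items of bundle $i_j$ of $u_j$ in expectation. By (4), $S_{t_q}$ holds at most $(1/m+\zeta)N_j$ of them in expectation. Remove from $S_{t_q}$ these items, and all items of nodes outside the path. Call the result $S'$. The expected loss is at most $q(3/m+\zeta)$.

We claim that $h_{u_j}(S')\le\gamma_{q-j+1}$. This holds for $j=q$. For $j<q$, let $z=h_{u_{j+1}}(S')\le\gamma_{q-j}$. The other children have value $0$, and $x_{u_j,i_j}(S')=0$. So the random set defining $\hat\psi_j$ never contains a pair, and
$$h_{u_j}(S')=1-\mathbb E\big[(1-z)w_j(a,0)+zw_j(a,1)\big]$$
for a random integer $a\ge0$ with $\mathbb Ea=\sum_ix_{u_j,i}(S')\le1$. Since $w_j(\cdot,b)$ is convex and non-increasing, $\mathbb Ew_j(a,b)\ge w_j(1,b)$. The resulting bound is non-decreasing in $z$, so it is at most $\Phi(\gamma_{q-j})$. This proves the claim.

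The ratio is therefore at most $\gamma_q+3q/m+q\zeta$. Ratio $\gamma_q+\varepsilon$ forces $L\ge\varepsilon B/(4q^2\Delta)=\Omega(n^{1/p})$. ∎

### Proof of Theorem 8

*Lower bound.* Let $w$ be a profile and $d_a=w(a,1)$. By (1), $w(1,0)\le1-d_0$ and $\sum_ad_a\le1$. By convexity, $d_a\ge d_0-a(d_0-d_1)$. For $p\ge2$, summing over $0\le a\le2p-2$ gives
$$d_1-\frac{p-2}{p-1}d_0\le\frac1{(2p-1)(p-1)}.$$
For $\gamma=\frac{p-1}{2p-3}$ we have $\frac{1-\gamma}\gamma=\frac{p-2}{p-1}$. Hence
$$\Phi(\gamma)\ge\gamma\Big(1-\frac1{(2p-1)(p-1)}\Big)=\frac p{2p-1}.$$
As $\Phi$ is non-decreasing, induction gives $\gamma_p\ge p/(2p-1)$.

*Upper bound.* For $\gamma>1/2$, use the profile $w(a,b)=\theta^a(1-\theta)^b$ with $\theta=1/(2\gamma)$. It gives
$$\Phi(\gamma)\le1-\frac1{4\gamma}<\gamma.\tag{5}$$
So the thresholds strictly decrease, and $\gamma_p\le(p+1)/(2p)$ by induction.

*The bound $\gamma_2\ge(1+1/e)/2$.* We show that $w(1,1)\le(1-1/e)/2$. Profiles form a convex set closed under transposition, so assume $w(a,b)=w(b,a)$. Put $\alpha_b=w(0,b)$ and $v_b=w(b+1,b)$. For $b\ge2$ define
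$$I_b=\int_0^1s^{b-2}(1-s)e^{-s}\,ds,\qquad J_b=I_b-I_{b+1}=\int_0^1s^{b-2}(1-s)^2e^{-s}\,ds.$$
Integrating the derivative of $s^{b-1}(1-s)^2e^{-s}$ over $[0,1]$ gives
$$(b-1)I_b=J_{b+1}+(b+1)I_{b+1}.$$
Place the non-negative masses $J_b-J_{b+1}$, $J_{b+1}$ and $I_{b+1}$ at the points $0$, $1$ and $b+1$. Their total is $I_b$ and their mean is $b-1$. Convexity of $w(\cdot,b)$, followed by (1), yields
$$\begin{aligned}I_bv_{b-1}&\le(J_b-J_{b+1})\alpha_b+J_{b+1}w(1,b)+I_{b+1}v_b\\&\le J_b\alpha_b-J_{b+1}\alpha_{b+1}+I_{b+1}v_b.\end{aligned}$$
Sum over $b\ge2$. Since $I_b,J_b\to0$, we get $I_2v_1\le J_2\alpha_2$. As $I_2=1/e$ and $J_2=1-2/e$, this says $w(2,1)\le(e-2)\alpha_2$. Convexity and (1) now give
$$2w(1,1)\le\alpha_1+w(2,1)\le\alpha_1+(e-2)\big(\alpha_1-w(1,1)\big).$$
Thus $w(1,1)\le(1-1/e)\alpha_1$. Finally, $\alpha_1\le1/2$ by (1) and symmetry.

*A matching profile.* Let $N$ be Poisson with mean $1$. Put
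$$\alpha_b=\tfrac12\mathbb E(N+1-b)^+,\qquad\delta_b=\alpha_b-\alpha_{b+1}=\tfrac12\Pr(N\ge b),$$
$$w(a,b)=w(b,a)=\alpha_b-a\alpha_{b+1}\qquad(a\le b).$$
The identity $\mathbb E[N\mathbf 1_{N>b}]=\Pr(N\ge b)$ gives $\delta_b-b\delta_{b+1}=\alpha_{b+1}$. Hence the formula for $w$ also holds for $a=b+1$, and
$$w(a,b)-w(a+1,b)=\begin{cases}\alpha_{b+1},&a\le b,\\ \delta_a-b\delta_{a+1},&a\ge b.\end{cases}$$
This drop is non-increasing in $b$ and positive for $b\ge a$, so it is always positive. It is non-increasing in $a$, because $\Pr(N=a)\ge b\Pr(N=a+1)$ for $a\ge b$. The other drop is symmetric.

Since $w(0,0)=1$ and $w(a,b)\to0$ as $a\to\infty$, all values lie in $[0,1]$. It suffices to check (1) for $a\le b$, where it reads $\alpha_{b+1}-a\alpha_{b+2}\le\alpha_{b+1}$. So $w$ is a profile, and $w(1,1)=\delta_1=(1-1/e)/2$.

*Asymptotics and $\gamma_3$.* For an integer $m\ge3$, let
$$(d_0,d_1,\dots)=(m,m-1,\dots,1,\tfrac12,\tfrac14,\dots),$$
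with sum $\Sigma=(m^2+m+2)/2$. Define $w(a,0)=\sum_{i\ge a}d_i/\Sigma$, $w(a,1)=d_a/\Sigma$, and $w(a,b)=0$ for $b\ge2$. This is a profile, because $d$ is decreasing and convex and $\sum_{i>a}d_i\ge d_a$. It gives
$$\Phi(\gamma)\le\gamma-\frac{(2\gamma-1)m-\gamma}\Sigma.$$
Write $\gamma_p=\frac12+\frac1{2y_p}$, so that $p\le y_p\le2p-1$. The last bound becomes
$$y_{p+1}\ge y_p\,\frac{m^2+m+2}{m^2-3m+4+2y_p}.$$
With $y_2=e$ and $m=5$ we get $y_3>4.47$, and so $\gamma_3<0.612$.

In general take $m=\lfloor y_p\rfloor+2$. The right side minus $y_p$ is concave in $y_p$. It equals $2-4/(m^2-m)$ at $y_p=m-2$, and $2-4/(m^2-m+2)$ at $y_p=m-1$. Hence $y_{p+1}\ge y_p+2-4/p^2$, and $y_p=2p-O(1)$. ∎

### Proof of Theorem 9

We fill the table from short scenarios to long ones. Call $v$ wide if its last stage $(D,\beta)$ is wide. For such $v$, let
$$P_v=\Big\{x\in[0,1]^{V_v}:\sum_ec_i(e)x_e\le\beta_i\ \ \forall i\in D\Big\}.$$
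Let $M_v$ be the largest value of a singleton in $\bigcup_{u\preceq v}V_u$. Each such singleton fits its stage, so $M_v\le\mathrm{opt}(u)$ for all $u\succeq v$. On subsets of these items, $0\le f\le nM_v$. We need two standard tools.

*Rounding.* Given $x\in P_v$, we can sample $Y\in\mathcal F_v$ such that
$$\mathbb E\phi(Y)\ge(1-\varepsilon)\hat\phi(x)\quad\text{for every non-negative submodular }\phi.\tag{6}$$
To do so, group the items by cost vector, and apply randomized pipage rounding [17] within each group. It moves two fractional coordinates in opposite directions with mean zero, and rounds the last one independently. Since $\hat\phi$ is convex along these moves, its expectation does not decrease. Each group gains less than one item, so each capacity is exceeded by at most $\Delta(\Delta+1)^k\le K$. Now apply Lemma 11 with $\tau=1$, and Lemma 2.

*Stationary points.* Let $P$ be $P_v$ or $P_v\cap[0,\frac12]^{V_v}$. Suppose that $\Psi$ and its first and second partial derivatives are bounded by $C=O(nM_v)$. Suppose also that $\nabla\Psi$ has an efficiently sampled unbiased estimator with the same bound. Put $\mathrm{gap}(x)=\max_{z\in P}\langle\nabla\Psi(x),z-x\rangle$. Then we can find in polynomial time a random $x\in P$ with
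$$\mathbb E\,\mathrm{gap}(x)\le\varepsilon M_v.\tag{7}$$
Indeed, repeat $J$ times the step $x\leftarrow x+\eta(z-x)$, where $z\in P$ maximizes the inner product with an estimated gradient. If the estimate has $\ell_1$-error $\xi$, the step gains at least $\eta(\mathrm{gap}(x)-2\xi)-\eta^2n^2C$. A uniformly random iterate thus has expected gap at most $2C/(\eta J)+\eta n^2C+2\mathbb E\xi$. Polynomial $J$, $1/\eta$ and sample sizes give (7).

**Part (a).** Let $q$ be the depth, and put $\rho_r=\frac12+\frac1{10r}$. Let $v$ have length $q-r+1$. Let $A$ be the union of the sets chosen for its proper prefixes, and let $g=f(\cdot\mid A)$.

We prove the following by induction on $r$. For every $u\succeq v$, and every union $O^*$ of allowed sets on the path from $v$ to $u$, our sets on this path have expected $g$-value at least
$$(1-\varepsilon)^r\rho_r\,g(O^*)-r\varepsilon\,\mathrm{opt}(u).\tag{8}$$

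If $r=1$ or $v$ is not wide, then $v$ has no extension. We run the algorithm of [2] on $g$ and $\mathcal F_v$. For a constant number of knapsacks, it achieves any fixed ratio below $1-1/e$ in expectation and in polynomial time. In particular it achieves $0.6\ge\rho_r$.

Otherwise, put $y=5(r-1)$, $\gamma=\rho_{r-1}=\frac12+\frac1{2y}$, $\sigma=\frac{y+1}2$ and $\theta=\frac2{y(y+3)}$. Then
$$\theta(\sigma+1)=2\gamma-1,\qquad\theta(\sigma^2-1)=1-\gamma,\qquad\gamma-\theta\ge\rho_r,\tag{9}$$
where the last inequality uses $y\ge5$.

Let $X(x)$ contain each $e\in V_v$ independently with probability $1-e^{-x_e}$. Put $H(x)=\mathbb Eg(X(x))$, so that $\partial_eH(x)=\mathbb Eg(e\mid X(x))$. Define
$$\Psi(x)=\int_0^\sigma\omega(s)\frac{H(sx)}s\,ds,\qquad\omega=(1-\gamma)\mathbf 1_{[0,1]}+\theta\,\mathbf 1_{[0,\sigma]}.$$
Its gradient is $\int_0^\sigma\omega(s)\nabla H(sx)\,ds$. Find $x\in P_v$ as in (7), and obtain $A_v$ by rounding the vector $(1-e^{-x_e})_e\in P_v$.

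Write $O^*=O\cup R$, with $O\in\mathcal F_v$ and $R$ from the later stages. Put $\kappa=g(O^*)$, $h(s)=H(sx)$ and $\varphi(s)=\mathbb Eg(X(sx)\cup R)$. By monotonicity and submodularity,
$$\langle\nabla H(sx),\mathbf 1_O\rangle\ge\mathbb Eg(O\mid X(sx)\cup R)\ge\kappa-\varphi(s).$$
Also $\langle\nabla H(sx),x\rangle=h'(s)$. Testing the gap at $\mathbf 1_O$ therefore gives
$$\int_0^\sigma\omega(s)(\kappa-\varphi(s))\,ds\le(1-\gamma)h(1)+\theta h(\sigma)+\mathrm{gap}(x).$$
The function $\varphi$ is concave and non-decreasing, so $h(s)\le\varphi(s)\le\varphi(1)+(s-1)\varphi'(1)$. Substituting this bound for $\varphi(s)$ and for $h(\sigma)$ yields
$$\begin{aligned}(1-\gamma+\theta\sigma)\kappa\le{}&(1-\gamma)h(1)+\big(1-\gamma+\theta(\sigma+1)\big)\varphi(1)\\&+\tfrac12\varphi'(1)\big(\theta(\sigma^2-2)-(1-\gamma)\big)+\mathrm{gap}(x).\end{aligned}$$
By (9), the term with $\varphi'(1)$ is non-positive, and
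$$\rho_r\kappa\le(1-\gamma)h(1)+\gamma\varphi(1)+\mathrm{gap}(x).$$
By induction, our expected value on the path is at least
$$(1-\varepsilon)^{r-1}\,\mathbb E\big[(1-\gamma)g(A_v)+\gamma g(A_v\cup R)\big]-(r-1)\varepsilon\,\mathrm{opt}(u).$$
Together with (6) and (7), the last two bounds prove (8). The table thus has ratio $\rho_q-O(q\varepsilon)$. Apply Lemma 6 and rescale $\varepsilon$.

**Part (b).** For wide $v$, let $x_{<v}$ be the sum of the vectors computed for its proper prefixes. Find $x_v\in P_v\cap[0,\frac12]^{V_v}$ as in (7), for $\Psi(x)=\hat f(x_{<v}+x)$. Round it to $A_v$ with fresh randomness.

For $v$ not wide, let $A$ be the union of the earlier sets, and choose $A_v\in\mathcal F_v$ maximizing $f(A\cup A_v)$. By (3), Algorithm 1 reads such an entry only if all capacities of its last stage are at most $B^2$, so we compute only these entries. As $B$ is constant, exhaustive search takes polynomial time.

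Fix a scenario $u$ with optimum $O^*$. Let $R$ be the part of $O^*$ in the last stage if that stage is not wide, and $R=\emptyset$ otherwise. For each wide $v\preceq u$, put $O_v=O^*\cap V_v$ and $g_e=\partial_e\hat f(x_{<v}+x_v)$ for $e\in V_v$. Let $x$ be the sum of these vectors $x_v$.

Define $z_e=1/2$ on $O_v$, and $z_e=x_e/2$ elsewhere in $V_v$. This point is feasible, since $z\le(x_v+\mathbf 1_{O_v})/2$. Testing the gap at $z$ gives
$$\begin{aligned}\sum_{e\in O_v}(1-x_e)g_e&\le\sum_{e\in V_v}x_eg_e+2\,\mathrm{gap}(x_v)\\&\le\hat f(x_{<v}+x_v)-\hat f(x_{<v})+2\,\mathrm{gap}(x_v).\end{aligned}$$
The second step uses concavity of $\hat f$ in non-negative directions.

Let $X$ contain each $e$ independently with probability $x_e\le1/2$. Then $\mathbb Ef(e\mid X)=(1-x_e)\partial_e\hat f(x)\le(1-x_e)g_e$. By Lemma 2 and submodularity,
$$\begin{aligned}\tfrac12f(O^*)\le\mathbb Ef(X\cup O^*)&\le\hat f(x+\mathbf 1_R)+\sum_v\sum_{e\in O_v}(1-x_e)g_e\\&\le\hat f(x+\mathbf 1_R)+\hat f(x)+2\sum_v\mathrm{gap}(x_v).\end{aligned}$$

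Let $A$ be the union of the rounded sets. Our value is at least $(f(A)+f(A\cup R))/2$. Applying (6) one stage at a time, its expectation given $x$ is at least $(1-\varepsilon)^k(\hat f(x)+\hat f(x+\mathbf 1_R))/2$. By (7), the table has ratio $1/4-O(k\varepsilon)$. Apply Lemma 6 and rescale $\varepsilon$. ∎

### Proof of Theorem 10

**Part (a).** Let part $j\in[k]$ have $N_j=B^{k-j}$ items, and let $x_j(S)$ be the fraction of them in $S$. Put $\eta=k^{-1/2}$ and $M=\lceil2k/\varepsilon\rceil$. Define
$$z_1=1,\qquad z_{j+1}=(1-\eta)z_j+\eta(1-x_j),\qquad f=\sum_{j=1}^kM^jx_jz_j.$$
Then $z_j\in[0,1]$, $f\ge0$ and $f(\emptyset)=0$. The function $f$ is submodular, since it is quadratic with non-positive quadratic coefficients.

Use the rounds of Theorem 7(b), with $q=k$, $\Delta=1$ and one node per level. At time $t_j$, exactly the parts $1,\dots,j$ are open. The optimum is then at least $M^j$, while $f\le M^j(x_jz_j+k/M)$ on feasible sets. Changing one item changes $x_jz_j$ by at most $1/N_j$. By (4), ratio $\rho$ implies
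$$\rho\le\mathbb E\big[(x_jz_j)(S_{t_k})\big]+\zeta+\varepsilon/2\qquad\text{for all }j\in[k].$$

For every set, $z_j-z_{j+1}=\eta(x_j-1+z_j)$ has absolute value at most $\eta$. Hence
$$x_jz_j=z_j(1-z_j)+\frac{z_j(z_j-z_{j+1})}\eta\le\frac14+\frac{z_j^2-z_{j+1}^2}{2\eta}+\frac\eta2.$$
The average over $j$ is at most $\frac14+\frac1{2\eta k}+\frac\eta2=\frac14+k^{-1/2}$. So the stated ratio forces $\zeta\ge\varepsilon/2$, that is, $L=\Omega(B)=\Omega(n^{1/(k-1)})$.

**Part (b).** Feige [3] shows that, given a set system and an integer $r$, it is NP-hard to distinguish two cases. In the first, some $r$ sets cover the universe. In the second, any $r$ sets cover at most a $0.633$ fraction of it. Let $s\ge r$ be the size of such an instance.

Use the partition version of Theorem 7(b), with $q=2$, $m=1000$, $N_1=Br$ and $N_2=r$. Each leaf $u$ now owns a copy of the set system, and $h_u$ is the covered fraction. At the root, use the profile from (5) with $\gamma=0.633$. Then $f$ can be evaluated in polynomial time.

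In the first case, the optimum at time $t_2$ is $1$, so the algorithm obtains at least $0.61$ in expectation. In the second case, the argument for Theorem 7(b) bounds its expected value by
$$1-\frac1{4\cdot0.633}+\frac1m+\frac{4L}B<0.607+\frac{4L}B.$$
Take $B=s^{\lceil2/\delta\rceil}$. Then $n=O(Bs)$, and $L=O(n^{1-\delta})$ gives $L/B=O(1/s)$. The sequence has polynomial length, so repeated simulation distinguishes the two cases in randomized polynomial time. ∎
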